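# Parametric estimation in noisy blind deconvolution: a short proof of consistency and asymptotic normality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gautherat and Gayraud estimate the noise level and the inverse filter of a linear system with finite-valued complex input by the first zero of an empirical moment determinant. We give a short, self-contained proof that this estimator is strongly consistent and asymptotically normal under their assumptions. One identity for Hermitian forms yields both identifiability and non-degeneracy, and one Taylor expansion then yields the limit law. The covariance printed in their paper is correct for the noise level but not for the filter. We give the correct covariance and a counterexample to the printed one.

## 1. Introduction

Consider observations $Y_1,\dots,Y_n$ from the model
$$Y_t=(u\star X)_t+\sigma_0W_t=\sum_{k\in\mathbb Z}u_kX_{t-k}+\sigma_0W_t,\qquad t\in\mathbb Z. \tag{1.1}$$
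The hidden input $X$ takes $p$ unknown complex values, and $W$ is a complex Gaussian white noise. The aim is to estimate the noise level $\sigma_0\ge0$ and the convolution inverse $\theta$ of the unknown real filter $u$.

Gamboa & Gassiat [1996] treated the noiseless model. They used the fact that, up to scale and delay, only $\theta$ turns the output into a $p$-valued process. Gassiat & Gautherat [1998, 1999] handled noise by minimizing a penalized contrast built from noise-corrected moments. Gautherat & Gayraud [2007], cited below as [GG], removed the penalty: their estimator is the smallest noise level at which the corrected moment matrix becomes singular for some filter. Without a filter, this principle goes back to Lindsay [1989] for normal mixtures; see also Wu & Yang [2020]. A similar correction is used in adjusted least squares fitting (Usevich & Markovsky [2014]).

The main results of [GG] are strong consistency (their Theorem 4.1) and asymptotic normality (their Theorem 4.2). Their proofs import the essential properties of the criterion from earlier work, and then expand its square around a degenerate point. We prove both results directly, using only the ergodic theorem and the delta method as limit theorems.

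One correction is unavoidable. **The covariance in Theorem 4.2 of [GG] is false as printed**, although its entry for the noise level is right. We prove joint asymptotic normality under the same assumptions, with the correct covariance.

Sections 2 and 3 set out the assumptions, the criterion and the estimators. Section 4 states the results and Section 5 gives the counterexample. Section 6 compares the argument with earlier ones. The proofs are in Section 7.

## 2. Assumptions and Characterization

### 2.1. Assumptions

Let $\ell_1$ be the Banach space of real summable sequences on $\mathbb Z$, with unit vectors $\delta_k$. We keep the labels of [GG].

- **(M1)** Each $X_t$ takes values in a set $\mathcal A=\{a_1,\dots,a_p\}$ of distinct complex numbers, and $p\ge2$ is known.
- **(M2)** $X$ is stationary and ergodic.
- **(M3)** $\mathbb P(X_1=x_1,\dots,X_m=x_m)>0$ for all $m$ and all $x_1,\dots,x_m\in\mathcal A$.
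- **(M4)** The $W_t$ are i.i.d. and independent of $X$. Their real and imaginary parts are independent $\mathcal N(0,1/2)$ variables.
- **(M5)** $u\in\ell_1$ has a nowhere vanishing Fourier transform. Equivalently, $\theta\star u=\delta_0$ for some $\theta\in\ell_1$.
- **(M6)** $\mathcal K\subset\mathbb R^d$ is compact, $s:\mathcal K\to\ell_1$ is a known $C^1$ map, and $\theta=s(\xi_0)$ for some $\xi_0\in\mathcal K$. If $s_k(\xi)=r\,s_{k-l}(\tilde\xi)$ for all $k$, then $r=1$, $l=0$ and $\xi=\tilde\xi$.

The next assumption is needed only for the limit law.

- **(P)** The point $\xi_0$ is interior to $\mathcal K$, the map $s$ is $C^2$ near $\xi_0$, and $\theta,\partial_1s(\xi_0),\dots,\partial_ds(\xi_0)$ are linearly independent.

Here $\partial_i=\partial/\partial\xi_i$, and $\nabla$ will denote the gradient in $\xi$.

**Remark 2.1.** Smoothness of $s$ refers to the norm of $\ell_1$. In [GG], the interiority of $\xi_0$ appears in Remark 2.1 rather than in (P). Taking $r=2$, $l=0$ and $\tilde\xi=\xi$ in (M6) shows that $\nu(\xi):=\|s(\xi)\|_2^2$ is positive on $\mathcal K$.

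### 2.2. Characterizations

For $f\in\ell_1$ put $Z_t(f)=(f\star Y)_t$. The moment matrix $D(\xi)$ is the Hermitian matrix
$$D_{jk}(\xi)=\mathbb E\big[\overline{Z_0(s(\xi))}^{\,j}\,Z_0(s(\xi))^k\big],\qquad 0\le j,k\le p .$$
A Gaussian component of variance $\tau$ is removed by the linear map
$$(L_\tau D)_{jk}=\sum_{m=0}^{\min(j,k)}(-\tau)^m\,m!\binom jm\binom km D_{j-m,k-m}, \tag{2.1}$$
which [GG] write as $A^{-1}(\sqrt\tau)$. On Hermitian matrices, $\phi(\tau,D)=\det(L_\tau D)$ is a real polynomial. The pseudo-moment matrix and the criterion are
$$\tilde D(\sigma,\xi)=L_{\sigma^2\nu(\xi)}D(\xi),\qquad J(\sigma,\xi)=\det\tilde D(\sigma,\xi)=\phi\big(\sigma^2\nu(\xi),D(\xi)\big).$$

Write $\operatorname{Gram}(U_1,\dots,U_m)=\det(\mathbb E\,\overline{U_j}U_k)$. This number is nonnegative, and it vanishes exactly when the $U_j$ are linearly dependent in $L^2$. Set
$$P_a(z)=\prod_{j=1}^p(z-a_j),\qquad \Delta=\operatorname{Gram}(1,X_0,\dots,X_0^{p-1}).$$
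Since $X_0$ has $p$ atoms, $\Delta>0$. Since the roots of $P_a$ are simple, $P_a'$ has no zero on $\mathcal A$.

**Proposition 2.1.** *Assume (M1)–(M6).*

*(i) On $[0,\sigma_0]\times\mathcal K$, the only zero of $J$ is $(\sigma_0,\xi_0)$.*

*(ii) The derivative of $J(\sigma,\xi_0)$ with respect to $\sigma^2$, at $\sigma_0^2$, is $-\Delta\|\theta\|_2^2\,\mathbb E|P_a'(X_0)|^2<0$.*

*(iii) Under (P), $\nabla J(\sigma_0,\xi_0)=0$ and $H=\nabla^2J(\sigma_0,\xi_0)$ is positive definite. Explicitly, for $y\in\mathbb R^d$,*
$$y^\top Hy=2\operatorname{Gram}\big(1,X_0,\dots,X_0^{p-1},P_a'(X_0)\dot R_y\big),\qquad \dot R_y=\sum_iy_i\,(\partial_is(\xi_0)\star u\star X)_0 .$$

## 3. Estimation procedures

Choose integers $k(n)\to\infty$, and let $f^{[n]}$ be the sequence $f$ with its terms of index $|k|>k(n)$ set to zero. Define
$$D_{n,jk}(\xi)=\frac1{n-2k(n)}\sum_{t=k(n)+1}^{n-k(n)}\overline{Z_t(s(\xi)^{[n]})}^{\,j}\,Z_t(s(\xi)^{[n]})^k,\qquad \nu_n(\xi)=\|s(\xi)^{[n]}\|_2^2,$$
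$$\tilde D_n(\sigma,\xi)=L_{\sigma^2\nu_n(\xi)}D_n(\xi),\qquad J_n(\sigma,\xi)=\det\tilde D_n(\sigma,\xi).$$
Since $D_n(\xi)$ is a Gram matrix,
$$J_n(0,\xi)\ge0\quad\text{for all }\xi\in\mathcal K. \tag{3.1}$$

The estimators of [GG] are as follows.

- The noise level is estimated by $\hat\sigma=\min\{\sigma\ge0: J_n(\sigma,\xi)=0\text{ for some }\xi\in\mathcal K\}$.
- The filter parameter is estimated by any measurable $\hat\xi\in\mathcal K$ with $J_n(\hat\sigma,\hat\xi)=0$.
- Let $\hat v$ be an eigenvector for the smallest eigenvalue of $\hat D=\tilde D_n(\hat\sigma,\hat\xi)$. The roots $\hat a_1,\dots,\hat a_p$ of $\sum_j\hat v_jz^j$ estimate $a=(a_1,\dots,a_p)$.
- The solution $\hat\Pi\in\mathbb C^p$ of $\sum_i\hat\pi_i\hat a_i^k=\hat D_{0k}$, $0\le k<p$, estimates $\Pi=(\mathbb P(X_0=a_i))_i$.

The proofs show that, almost surely, all of these exist for large $n$.

## 4. Main results

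Two more assumptions from [GG] concern the empirical quantities.

- **(M7)** $k(n)=o(\sqrt n)$ and $\sum_{|k|>k(n)}|\theta_k|=o(n^{-1/2})$.
- **(M8)** $\sqrt n\,(D_n-D,\ \partial_1D_n-\partial_1D,\dots,\partial_dD_n-\partial_dD)(\xi_0)$ converges in law to a centered Gaussian vector $(\mathcal E_0,\mathcal E_1,\dots,\mathcal E_d)$ with covariance $\Gamma$.

**Theorem 4.1.** *Under (M1)–(M7), $\hat\sigma\to\sigma_0$ and $\hat\xi\to\xi_0$ almost surely.*

**Corollary 4.1.** *Under (M1)–(M7), $\hat a\to a$ and $\hat\Pi\to\Pi$ almost surely, after a suitable labelling of the roots.*

To state the limit law, put
$$\alpha=-\partial_\sigma J(\sigma_0,\xi_0)=2\sigma_0\Delta\|\theta\|_2^2\,\mathbb E|P_a'(X_0)|^2,\qquad c=\partial_\sigma\nabla J(\sigma_0,\xi_0).$$
As in [GG], the statement divides by $\alpha$ and so requires $\sigma_0>0$. Let the linear form $\Lambda(\xi)$ be the differential of $\phi(\sigma_0^2\nu(\xi),\cdot)$ at $D(\xi)$. Define
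$$G_0=\Lambda(\xi_0)\mathcal E_0,\qquad G_i=\Lambda(\xi_0)\mathcal E_i+\partial_i\Lambda(\xi_0)\,\mathcal E_0,\qquad G=(G_1,\dots,G_d)^\top .$$
The vector $(G_0,G)$ is real, centered and Gaussian, and its covariance is determined by $\Gamma$.

**Theorem 4.2.** *Under (M1)–(M8) and (P), with $\sigma_0>0$,*
$$\sqrt n\begin{pmatrix}\hat\xi-\xi_0\\ \hat\sigma-\sigma_0\end{pmatrix}\xrightarrow{\ \mathcal L\ }\begin{pmatrix}\zeta\\ \zeta_0\end{pmatrix}:=\begin{pmatrix}-H^{-1}(G+c\,G_0/\alpha)\\ G_0/\alpha\end{pmatrix}. \tag{4.1}$$

**Corollary 4.2.** *Under the same assumptions, $\sqrt n(\hat a-a,\hat\Pi-\Pi)$ converges, jointly with (4.1), to the centered Gaussian vector given in (7.4).*

**Remark 4.1.** In our notation, the limit printed in Theorem 4.2 of [GG] is the law of
$$\begin{pmatrix}H^{-1}c\,G_0/\alpha\\ G_0/\alpha\end{pmatrix}. \tag{4.2}$$
Its last coordinate agrees with (4.1). In the other coordinates, $G$ is missing and the sign is reversed.

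## 5. A counterexample to the printed covariance

Let the $X_t$ be i.i.d. and uniform on $\{-1,1\}$. Take
$$u=\theta=\delta_0,\qquad \sigma_0=1,\qquad s(\xi)=\delta_0+\xi\delta_1,\qquad \mathcal K=[-\tfrac12,\tfrac12],\qquad k(n)=\lfloor n^{1/4}\rfloor .$$
Then $\xi_0=0$, and (M1)–(M7) and (P) hold. The entries of $D_n(0)$ and $D_n'(0)$ are averages of fixed polynomials in $Y_t,Y_{t-1}$ and their conjugates, with means $D(0)$ and $D'(0)$. Hence (M8) follows from the central limit theorem for stationary 1-dependent sequences with finite third moments (Hoeffding & Robbins [1948]).

The $Y_t$ are independent and symmetric, so $D$ is even in $\xi$, as is $\nu$. Thus $D'(0)=0$, $\Lambda'(0)=0$ and $c=0$. Formula (4.2) therefore asserts that $\sqrt n\,\hat\xi\to0$ in probability.

By Theorem 4.2, the actual limit is $-G_1/H$, where $G_1=\Lambda(0)\mathcal E_1$. Here $\Delta=1$ and $H=2\operatorname{Gram}(1,X_0,2X_0X_{-1})=8$. By (7.2) below, $\Lambda(0)D_n(\xi)$ is the empirical mean of $f(Y_t+\xi Y_{t-1})$, with
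$$f(z)=|z^2-1|^2-4|z|^2+2 .$$
So $G_1$ is the limit in law of $\sqrt n$ times the empirical mean of
$$U_t=2\operatorname{Re}\{Y_{t-1}\,g(Y_t)\},\qquad g(z)=\partial_zf(z)=2z(\bar z^2-1)-4\bar z .$$
Because $g$ is odd, the $U_t$ are centered and uncorrelated. The same central limit theorem gives $\operatorname{Var}G_1=\mathbb EU_1^2$. This is positive, since $U_1$ is a nonzero real polynomial in $(Y_0,Y_1)$, which has a density on $\mathbb R^4$. Thus $\sqrt n\,\hat\xi$ has a non-degenerate limit, contradicting (4.2).

## 6. Discussion

**• What is simpler.** In [GG], identifiability is quoted from Gassiat & Gautherat [1999]. Convergence of the criterion and the sign of $\alpha$ come from adapting Lemma 4.1 of that paper, and the invertibility of $H$ is used without a separate proof. Here all three parts of Proposition 2.1 follow from identity (7.1). All the uniform laws of large numbers, including those for derivatives and truncation, follow from one Hölder bound.

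**• The estimating equation.** In [GG], the limit law is derived from the vanishing of the gradient of $J_n^2$. That system has a singular limiting Jacobian, which leads to Schur complements and ratios of vanishing random quantities. It also holds at every zero of $J_n$, so it does not use the minimality of $\hat\sigma$. Minimality gives the system $J_n=0$, $\nabla J_n=0$, whose limiting Jacobian is block triangular and invertible. Its second equation supplies the missing term $G$.

**• What is borrowed.** The estimator is that of [GG], and the qualitative statements of Proposition 2.1 belong to the earlier work just described. Our comparison with the 1999 paper relies on the account of it in [GG]. The sign change at the first root is Lindsay's [1989] idea and is also used in [GG]. Identity (7.1) is the classical formula for the Fock norm of a polynomial (Bargmann [1961]), extended to negative variance. The final linearization is the standard one for estimating equations (van der Vaart [1998], Chapter 5).

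## 7. Proofs

**Lemma 7.1.** *Under (M1)–(M6), $D$ and $\nu$ are continuous. If also (M7) holds, then almost surely $D_n\to D$ and $\nu_n\to\nu$ uniformly on $\mathcal K$. If (P) holds as well, these functions are $C^2$ on a closed ball around $\xi_0$, and their derivatives of order at most two converge uniformly there. The same conclusions hold for $\tilde D_n\to\tilde D$ and $J_n\to J$ as functions of $(\sigma,\xi)$, for bounded $\sigma$.*

**Proof of Lemma 7.1.** The pair $(X,W)$ is ergodic, being the independent product of an ergodic process and an i.i.d. one. Hence $Y$ is stationary and ergodic, and it has all moments.

Fix $j,k$ with $r=j+k\ge1$. Then $D_{n,jk}(\xi)=B_n(s(\xi),\dots,s(\xi))$, where $B_n$ is the $r$-linear form on $\ell_1$ given by
$$B_n(f_1,\dots,f_r)=\frac1{n-2k(n)}\sum_{t=k(n)+1}^{n-k(n)}\ \prod_{i\le j}\overline{Z_t(f_i^{[n]})}\ \prod_{i>j}Z_t(f_i^{[n]}).$$
Likewise $D_{jk}(\xi)=B(s(\xi),\dots,s(\xi))$, where $B$ is the expectation of the untruncated product. By Hölder's inequality $\|B\|\le\mathbb E|Y_0|^r$, so $D$ is as smooth as $s$.

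Each coefficient $B_n(\delta_{l_1},\dots,\delta_{l_r})$ involves only $Y_1,\dots,Y_n$. Hölder's inequality bounds every coefficient, and therefore $\|B_n\|$, by
$$\frac1{n-2k(n)}\sum_{t=1}^n|Y_t|^r .$$
Since $k(n)\to\infty$ and $k(n)=o(n)$, the ergodic theorem shows that, almost surely, this bound converges and each of the countably many coefficients tends to that of $B$. The $B_n$ are thus uniformly bounded and converge to $B$ on finitely supported sequences. By density they converge uniformly on compact sets.

By the Leibniz rule, $D_{n,jk}$ and its derivatives are finite sums of values of $B_n$ at $s(\xi)$ and its derivatives. These range over compact subsets of $\ell_1$, which proves the claims for $D_n$. The same argument with the forms $\sum_{|k|\le k(n)}f_kg_k$ treats $\nu_n$. Finally, $\tilde D_n$ and $J_n$ are fixed polynomials in $(\sigma,\nu_n,D_n)$. ∎

**Proof of Proposition 2.1.** On polynomials in $z,\bar z$, define
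$$T_\tau=\sum_{m\ge0}\frac{\tau^m}{m!}(\partial_z\partial_{\bar z})^m,\qquad \tau\in\mathbb R .$$
The sum is finite on each polynomial, and $T_\tau T_{\tau'}=T_{\tau+\tau'}$. The coefficients in (2.1) are those of $T_{-\tau}(\bar z^jz^k)$. For $\tau\ge0$, Taylor's formula and $\mathbb E\,W_0^l\overline{W_0}^{\,m}=m!\,\mathbf 1_{l=m}$ give $T_\tau f(z)=\mathbb Ef(z+\sqrt\tau\,W_0)$.

Let $R=R(\xi)=(s(\xi)\star u\star X)_0$. Then $Z_0(s(\xi))$ is the sum of $R$ and an independent variable distributed as $\sigma_0\sqrt{\nu(\xi)}\,W_0$. For $P(z)=\sum_{j=0}^pv_jz^j$ it follows that
$$v^*\tilde D(\sigma,\xi)v=\mathbb E\big[(T_{\sigma_0^2\nu(\xi)}T_{-\sigma^2\nu(\xi)}|P|^2)(R)\big].$$
Since $(\partial_z\partial_{\bar z})^m|P|^2=|P^{(m)}|^2$, we obtain, for every $\sigma\ge0$,
$$\boxed{\,v^*\tilde D(\sigma,\xi)\,v=\sum_{m=0}^p\frac{\big((\sigma_0^2-\sigma^2)\nu(\xi)\big)^m}{m!}\ \mathbb E\,|P^{(m)}(R)|^2 .} \tag{7.1}$$
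In particular, $\tilde D(\sigma_0,\xi)$ is the Gram matrix of $1,R,\dots,R^p$.

By (M2) and (M3), every cylinder of $\mathcal A^{\mathbb Z}$ has positive probability. This has the following consequence.

**(S)** *A continuous function on $\mathcal A^{\mathbb Z}$ that vanishes almost surely at $X$ vanishes everywhere.*

Note that $x\mapsto\sum_kw_kx_{-k}$ is continuous on $\mathcal A^{\mathbb Z}$ whenever $w\in\ell_1$.

**• Part (i).** For $\sigma\le\sigma_0$ all terms of (7.1) are nonnegative. So $J(\sigma,\xi)=0$ if and only if they all vanish for some $P\ne0$. This happens at $(\sigma_0,\xi_0)$ with $P=P_a$, because $R(\xi_0)=X_0$.

Conversely, suppose that they all vanish. The term $m=0$ gives $P(R)=0$ almost surely, so $\deg P\ge1$. The term $m=\deg P$ then gives $\sigma=\sigma_0$. With $w=s(\xi)\star u$, (S) yields
$$P\Big(\sum_kw_kx_{-k}\Big)=0\quad\text{for all }x\in\mathcal A^{\mathbb Z}.$$
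Suppose $w_kw_l\ne0$ for some $k\ne l$. Varying $x_{-k}$ alone produces $p$ distinct roots of $P$, hence all of them. Doing this once with $x_{-l}=a_1$ and once with $x_{-l}=a_2$ shows that the set of roots is invariant under translation by $w_l(a_2-a_1)\ne0$. This is impossible for a nonempty finite set. Hence $w=r\delta_l$ for some $r,l$. Then $s(\xi)=r\,\delta_l\star\theta$, and (M6) gives $\xi=\xi_0$.

**• Part (ii).** Replace the basis $1,z,\dots,z^p$ by $1,z,\dots,z^{p-1},P_a$. This change has determinant one. In the new basis, the last row and column of $\tilde D_0:=\tilde D(\sigma_0,\xi_0)$ vanish, so its only nonzero cofactor is the last diagonal one, $\Delta$. The differential of $\det$ at $\tilde D_0$ is therefore
$$M\longmapsto\Delta\;v_a^*Mv_a, \tag{7.2}$$
where $v_a$ is the coefficient vector of $P_a$. By (7.1), the derivative of $v_a^*\tilde D(\sigma,\xi_0)v_a$ with respect to $\sigma^2$ at $\sigma_0^2$ is $-\|\theta\|_2^2\,\mathbb E|P_a'(X_0)|^2$. This proves (ii).

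**• Part (iii).** Since $X$ is bounded, $R=R(\xi_0+ty)=X_0+t\dot R_y+o(t)$ in $L^\infty$. The same change of basis gives
$$\frac{J(\sigma_0,\xi_0+ty)}{t^2}=\operatorname{Gram}\Big(1,R,\dots,R^{p-1},\frac{P_a(R)}t\Big)\ \xrightarrow[t\to0]{}\ \operatorname{Gram}\big(1,X_0,\dots,X_0^{p-1},P_a'(X_0)\dot R_y\big).$$
As $J$ is $C^2$, this proves that $\nabla J(\sigma_0,\xi_0)=0$ and gives the formula for $H$.

If the limit is zero, then, since $\Delta>0$, the variable $P_a'(X_0)\dot R_y$ is a polynomial in $X_0$. So $\dot R_y$ is almost surely a function of $X_0$. Now $\dot R_y=\sum_kw_kX_{-k}$ with $w=\sum_iy_i\,\partial_is(\xi_0)\star u$. By (S), $\sum_kw_kx_{-k}$ depends only on $x_0$, which forces $w=w_0\delta_0$. Thus $\sum_iy_i\,\partial_is(\xi_0)=w_0\theta$, and (P) gives $y=0$. ∎

**Proof of Theorem 4.1.** Work on the almost sure event of Lemma 7.1. By Proposition 2.1(i) and (ii), $J(\sigma_1,\xi_0)<0$ for every $\sigma_1>\sigma_0$ close enough to $\sigma_0$. Together with (3.1), this gives
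$$J_n(\sigma_1,\xi_0)<0\le J_n(0,\xi_0)\quad\text{for large }n .$$
The zero set of $J_n$ in $[0,\sigma_1]\times\mathcal K$ is then nonempty and compact. Hence $(\hat\sigma,\hat\xi)$ exists, and $\limsup\hat\sigma\le\sigma_0$. By uniform convergence, every limit point of this bounded sequence is a zero of $J$ in $[0,\sigma_0]\times\mathcal K$. By Proposition 2.1(i), it equals $(\sigma_0,\xi_0)$. ∎

**Proof of Theorem 4.2.** We have $J_n(\hat\sigma,\xi)\ge0$ for every $\xi\in\mathcal K$. Otherwise (3.1) and the intermediate value theorem would give a zero with $\sigma<\hat\sigma$. So $\hat\xi$ minimizes $J_n(\hat\sigma,\cdot)$, and it is interior to $\mathcal K$ for large $n$. Therefore $\Psi_n=(J_n,\nabla J_n)$ vanishes at $(\hat\sigma,\hat\xi)$, and
$$-\Psi_n(\sigma_0,\xi_0)=M_n\begin{pmatrix}\hat\sigma-\sigma_0\\ \hat\xi-\xi_0\end{pmatrix},\qquad M_n\xrightarrow{\text{a.s.}}\begin{pmatrix}-\alpha&0\\ c&H\end{pmatrix}. \tag{7.3}$$
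Here $M_n$ is the average of the Jacobian of $\Psi_n$ over the segment from $(\sigma_0,\xi_0)$ to $(\hat\sigma,\hat\xi)$. It converges by Lemma 7.1 and Theorem 4.1. By Proposition 2.1, the limit has the stated form and is invertible.

It remains to find the limit of $\sqrt n\,\Psi_n(\sigma_0,\xi_0)$. At $(\sigma_0,\xi_0)$,
$$J_n=\phi,\qquad \partial_iJ_n=\sigma_0^2\,\phi_\tau\,\partial_i\nu_n+\phi_D\,\partial_iD_n,$$
where $\phi$ and its partial differentials are evaluated at $(\sigma_0^2\nu_n,D_n)$. These are fixed polynomials in $(\nu_n,\nabla\nu_n,D_n,\nabla D_n)(\xi_0)$. By Proposition 2.1 they vanish at $(\nu,\nabla\nu,D,\nabla D)(\xi_0)$. Their differentials there with respect to $(D,\nabla D)$ send $(\mathcal E_0,\dots,\mathcal E_d)$ to $G_0$ and $G_i$, by the symmetry of the second derivatives of $\phi$. Moreover, by (M7), the errors
$$(\nu-\nu_n)(\xi_0)=\sum_{|k|>k(n)}\theta_k^2,\qquad \partial_i(\nu-\nu_n)(\xi_0)=2\sum_{|k|>k(n)}\theta_k\,\partial_is_k(\xi_0)$$
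are $o(n^{-1/2})$. So (M8) and the delta method give $\sqrt n\,\Psi_n(\sigma_0,\xi_0)\to(G_0,G)$ in law, jointly with the vector in (M8). Solving (7.3) and applying Slutsky's lemma proves (4.1). ∎

**Proof of Corollaries 4.1 and 4.2.** The leading $p\times p$ block of $\tilde D_0$ is positive definite. For a Hermitian $M$ near $\tilde D_0$, the first $p$ equations of $Mv=0$ therefore have a unique solution with $v_p=1$. It is smooth in $M$ and equals $v_a$ at $\tilde D_0$. Since $P_a$ has simple roots, the roots $b_i$ of $\sum_jv_jz^j$, labelled so that $b_i$ is near $a_i$, are smooth in $M$. So is the solution $q$ of the Vandermonde system $\sum_iq_ib_i^k=M_{0k}$, $0\le k<p$. This defines a smooth map $F(M)=(b,q)$ with $F(\tilde D_0)=(a,\Pi)$.

By Lemma 7.1 and Theorem 4.1, $\hat D\to\tilde D_0$ almost surely. For large $n$, $\hat D$ is singular and has a positive definite leading block. Its smallest eigenvalue is then $0$, this eigenvalue is simple, and $\hat v_p\ne0$. Hence $(\hat a,\hat\Pi)=F(\hat D)$, which proves Corollary 4.1.

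For Corollary 4.2, write
$$\hat D-\tilde D_0=\big[\tilde D_n(\sigma_0,\xi_0)-\tilde D_0\big]+\big[\tilde D_n(\hat\sigma,\hat\xi)-\tilde D_n(\sigma_0,\xi_0)\big].$$
Apply (M7) and (M8) to the first bracket, and expand the second along the segment as in (7.3). The joint convergence in the preceding proof and the delta method give
$$\sqrt n\,(\hat a-a,\hat\Pi-\Pi)\xrightarrow{\ \mathcal L\ }\mathrm dF(\tilde D_0)\Big[L_{\sigma_0^2\|\theta\|_2^2}\,\mathcal E_0+\zeta_0\,\partial_\sigma\tilde D(\sigma_0,\xi_0)+\sum_{i=1}^d\zeta_i\,\partial_i\tilde D(\sigma_0,\xi_0)\Big]. \tag{7.4}$$
∎
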